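\documentclass[11pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{thm}{Theorem}
\newtheorem*{coro}{Corollary}
\newtheorem*{prop}{Proposition}
\newtheorem*{lem}{Lemma}
\newtheorem*{compl}{Complement}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\rr{\mathbb{R}}
\newcommand\ee{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\title[The exact optimal error of the Monte-Carlo estimator]{On the exact optimal error of the Monte-Carlo estimator on an arbitrary probability space}
\author{Claude}
\date{Autonomous unpublished manuscript}

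\begin{document}

\begin{abstract}
For every probability space and every number of random points, we determine the least worst-case mean squared error that the Monte-Carlo estimator can reach when the points may be dependent. The minimum is attained by an exchangeable tuple which also satisfies a Bernstein inequality at the scale of the optimal variance.
\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Fix a probability space $(X,\mu)$ and an integer $n\geq 1$. Call \textit{coupling} any $n$-tuple $Z=(Z_1,\dots,Z_n)$ of random points of $X$, each of law $\mu$. For every coupling, the \textit{Monte-Carlo estimator} $\frac1n\sum_{i=1}^n f(Z_i)$ is an unbiased estimator of $\int_X f\diff\mu$. How accurate can it be made by a good choice of the dependence between the points?

Our criterion is the \textit{worst-case mean squared error}
\[
\MSE(Z):=\sup_{\substack{f\in L^2(X,\mu)\\ \Vert f\Vert_2=1}}\Var\left(\frac1n\sum_{i=1}^n f(Z_i)\right),
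\]
and we write $V_n(\mu)$ for its infimum over all couplings. Independent points show that $V_n(\mu)\leq\frac1n$. Pinochet Lobos \cite{PL} proved that if $X$ has a partition into $N\geq2$ sets of equal measure, then
\begin{equation}\label{old}
V_n(\mu)\geq\frac1n\left(1-\frac{n-1}{N-1}\right).
\end{equation}
He showed that this is an equality for the uniform measure on $N\geq n$ points, and deduced that $V_n(\mu)=\frac1n$ when $\mu$ is atomless.

Here we compute $V_n(\mu)$ with no assumption on $\mu$ or on $n$. Let $\{t\}$ be the fractional part of a real number $t$, and put
\[
v(t):=\{t\}(1-\{t\}),\qquad
\Delta_n(\mu):=\sup_{0<\mu(A)<1}\frac{v(n\mu(A))}{\mu(A)(1-\mu(A))},
\]
where $A$ runs over the measurable sets, and an empty supremum is $0$.

\begin{thm}
For every probability space $(X,\mu)$ and every $n\geq1$,
\[
V_n(\mu)=\frac{\Delta_n(\mu)}{n^2}.
\]
More precisely, every coupling satisfies $\MSE(Z)\geq\Delta_n(\mu)/n^2$, and there is an exchangeable coupling $Z$ with the following two properties.
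\begin{enumerate}
\item[(a)] For every $f\in L^2(X,\mu)$,
\[
\Var\left(\frac1n\sum_{i=1}^n f(Z_i)\right)=\frac{\Delta_n(\mu)}{n^2}\left\Vert f-\int_X f\diff\mu\right\Vert_2^2 .
\]
\item[(b)] For every real measurable $f$ with $\Vert f\Vert_\infty\leq\frac1{100}$,
\[
\ee\exp\left(\sum_{i=1}^n f(Z_i)-n\int_X f\diff\mu\right)\leq\exp\left(100\,\Delta_n(\mu)\Vert f\Vert_2^2\right).
\]
\end{enumerate}
\end{thm}

\begin{coro}
Let $\alpha:=\inf\{\mu(A):\mu(A)>0\}$, and exclude the trivial case $\alpha=1$.
\begin{enumerate}
\item[(i)] We have
\[
V_n(\mu)\geq\frac1n\cdot\frac{1-n\alpha}{1-\alpha},
\]
with equality whenever $n\alpha\leq\frac34$. The constant $\frac34$ cannot be increased.
\item[(ii)] For $n\geq2$, independent points are optimal if and only if $\alpha=0$.
\item[(iii)] If $X$ has a partition into $N\geq2$ sets of equal measure, and $r$ is the remainder of $n$ modulo $N$, then $V_n(\mu)\geq\frac{r(N-r)}{n^2(N-1)}$, with equality if these sets are atoms.
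\end{enumerate}
\end{coro}

\begin{rem}
Each of (i) and (iii) contains \eqref{old}; for (i), note that $\alpha\leq\frac1N$. As an example, take three atoms of masses $\frac12,\frac13,\frac16$ and $n=4$. The bound \eqref{old} is then negative, independent points give $\frac14$, and the optimum is $\frac1{10}$. The complement at the end of the paper shows that on a space with $N$ atoms, fewer than $2N$ sets have to be examined to find $\Delta_n(\mu)$.

Property (b) says that the optimal variance is not obtained at the cost of heavy tails. By Markov's inequality applied to multiples of $f$, for every bounded real $f$ and every $t>0$, the error is at most
\[
20\sqrt{t\,V_n(\mu)}\,\Vert f\Vert_2+\frac{200\,t}{n}\Vert f\Vert_\infty
\]
with probability at least $1-2e^{-t}$. The constants in (b) have not been optimized.

Several earlier results are close to ours. For the uniform measure on a finite set, the minimax character of sampling without replacement is classical \cite{BL}. For unequal masses, various schemes are known to do at least as well as independent points, for instance residual and stratified resampling \cite{DCM} and pivotal sampling \cite{CRG}; these comparisons do not identify the best scheme. Allowing weights in the estimator leads to a different problem, for which we refer to Math\'e \cite{Mathe} in the atomless case, and to the approximate minimax results of Cheng and Li \cite{CL} for finite populations. Recently Pinasco \cite[Theorem 1.2]{Pinasco}, building on Tinarrage \cite{Tinarrage}, obtained random roundings with prescribed marginals and a mean-square bound which depends only on the dimension and the sample size, and is sharp for uniform marginals.

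The lower bound in the theorem is the easy half. It is the observation that an integer random variable of mean $t$ has variance at least $v(t)$, known for point processes as Yamada's condition \cite{Yamada,KLS}. The substance of the theorem is that there is no other obstruction. In the main case our proof of this is not constructive: it combines the duality with quadratic polynomials which is usual in realizability problems \cite{KLS} with a minimum principle. The covariance matrices that we use go back to H\'ajek's variance approximations \cite{Hajek}, and they arise in \cite{Tinarrage,Pinasco} from the optimality conditions at an extremal configuration. We also borrow the pivotal steps of Deville and Till\'e \cite{DT}, and, from Bansal \cite{Bansal}, the idea of deriving concentration from sub-isotropic covariances.
\end{rem}

\section{Proofs}

Throughout, we write $\Delta:=\Delta_n(\mu)$. Since variances and squared norms add over real and imaginary parts, we only consider real functions.

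The standard basis of $\rr^N$ is $(e_i)$, and $\one:=\sum_i e_i$. For $a\in\rr^N$ and $A\subset\{1,\dots,N\}$ we put $a(A):=\sum_{i\in A}a_i$. If $a$ has nonnegative coordinates, $|a|$ is their sum, and if moreover $a\neq0$ we put
\[
D(a):=\diag(a)-\frac{aa^T}{|a|}.
\]
For $h\in\rr^N$, the usual expressions of a variance read
\begin{equation}\label{form}
h^TD(a)h=\min_{c\in\rr}\sum_i a_i(h_i-c)^2=\frac1{|a|}\sum_{i<j}a_ia_j(h_i-h_j)^2 .
\end{equation}
The symbol $\preceq$ denotes the order of quadratic forms.

We begin with the lower bound.

\begin{proof}[Proof of the theorem: the lower bound]
Let $Z$ be a coupling and let $A$ have measure $t\in(0,1)$. The integer random variable $T:=\sum_i\one_A(Z_i)$ has mean $nt$. With $k:=\lfloor nt\rfloor$,
\begin{equation}\label{yamada}
\Var(T)-v(nt)=\ee[(T-k)(T-k-1)]\geq0 .
\end{equation}
The function $(\one_A-t)/\sqrt{t(1-t)}$ has norm $1$, so $n^2\MSE(Z)\geq v(nt)/(t(1-t))$. It remains to take the supremum over $A$.
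\end{proof}

Applied to independent points, this gives $\Delta\leq n$. On the other hand $v(nt)\geq nt(1-nt)$ for all $t\geq0$. Letting $\mu(A)$ tend to $\alpha$, we get, when $\alpha<1$,
\begin{equation}\label{range}
n\,\frac{1-n\alpha}{1-\alpha}\leq\Delta\leq n .
\end{equation}

We now prepare the construction of an optimal coupling. Say that a positive semidefinite $N\times N$ matrix $G$ is \textit{sub-isotropic} if
\[
h^TGh\leq50\sum_i G_{ii}h_i^2\qquad\text{for all }h\in\rr^N .
\]
Let $\mathcal C_N$ be the convex cone of $C^2$ functions $F:\rr^N\to\rr$ such that $\tr(G\,\nabla^2F(x))\leq0$ for all $x\in[0,1]^N$ and all sub-isotropic $G$. It contains the affine functions and $x\mapsto-x^Tx$. The matrix $(e_i-e_j)(e_i-e_j)^T$ is sub-isotropic, so every $F\in\mathcal C_N$ is concave on the segments of the cube parallel to $e_i-e_j$. Finally, if $\max_i|\theta_i|\leq\frac1{100}$, then $\mathcal C_N$ contains
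\begin{equation}\label{expo}
F_\theta(x):=\exp\left(\sum_i\theta_ix_i+100\sum_i\theta_i^2x_i(1-x_i)\right).
\end{equation}
Indeed, on the cube the gradient $\eta$ of the exponent satisfies $|\eta_i|\leq2|\theta_i|$, so that for sub-isotropic $G$,
\[
\tr(G\,\nabla^2F_\theta)=F_\theta\cdot\Big(\eta^TG\eta-200\sum_iG_{ii}\theta_i^2\Big)\leq0 .
\]

\begin{prop}
Let $x\in[0,1]^N$ be such that $n:=|x|$ is an integer, let $p\in[0,\frac12]^N$ satisfy $|p|=1$, and let $s\geq1$. Assume that
\begin{equation}\label{tight}
x_i(1-x_i)=s^2p_i(1-p_i)\qquad\text{for all }i.
\end{equation}
Then there is a random vector $K$ with values in $\Omega:=\{k\in\{0,1\}^N:|k|=n\}$ such that
\[
\ee K=x,\qquad \Cov(K)=s^2D(p),\qquad \ee F(K)\leq F(x)\quad\text{for all }F\in\mathcal C_N .
\]
\end{prop}

The proof needs one fact from linear algebra.

\begin{lem}
Let $p\in(0,\frac12)^N$ satisfy $|p|=1$, and let $\tau\in(-1,1)^N$. Put
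\[
b_i:=\frac{2p_i(1-p_i)}{1-2p_i},\qquad \Pi:=\Id-\frac{b\one^T}{|b|},\qquad J:=\Pi\diag(\tau),\qquad \xi_{m,i}:=J^m(e_i-p).
\]
Then $J^m$ tends to $0$ geometrically, and there are $\gamma_1,\dots,\gamma_N>0$ such that
\[
G:=\sum_{m\geq0}\sum_i\gamma_i\,\xi_{m,i}\,\xi_{m,i}^T
\]
is nonzero and sub-isotropic.
\end{lem}

\begin{proof}
For the inner product $\sum_i\xi_i\xi_i'/b_i$, the matrix $\Pi$ is the orthogonal projection onto the hyperplane $H:=\{\xi:\sum_i\xi_i=0\}$. The corresponding operator norm of $J$ is therefore at most $\max_i|\tau_i|<1$.

We first compute $G_0:=\sum_{m\geq0}J^mD(b)(J^T)^m$. Since $D(b)=\Pi\diag(b)=\diag(b)\Pi^T$, the matrix $JD(b)$ is symmetric, that is, $JD(b)=D(b)J^T$. Hence
\[
G_0=\sum_{m\geq0}J^{2m}D(b)=\tfrac12\left((\Id-J)^{-1}+(\Id+J)^{-1}\right)D(b).
\]
Put $b_i^\pm:=b_i/(1\mp\tau_i)>0$. The range of $D(b^\pm)$ lies in $H$, and $\Pi b=0$, so
\[
(\Id\mp J)D(b^\pm)=\Pi\,(\Id\mp\diag(\tau))D(b^\pm)=\Pi\left(\diag(b)-\frac{b\,(b^\pm)^T}{|b^\pm|}\right)=D(b).
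\]
Thus $G_0=\frac12(D(b^+)+D(b^-))$. The last expression in \eqref{form} and the inequality $(h_i-h_j)^2\leq2h_i^2+2h_j^2$ now give
\begin{equation}\label{G0}
h^TG_0h\leq2\sum_i(G_0)_{ii}h_i^2 .
\end{equation}

Next we choose $\gamma$. Put
\[
q_i:=1-2p_i,\qquad \rho_i:=\frac{p_i}{b_i}=\frac{q_i}{1+q_i},\qquad \delta:=\sum_ip_i\rho_i,\qquad \gamma_i:=\min\left(b_i,\frac{p_i}{\delta}\right).
\]
Then $q_i/2\leq\rho_i\leq\frac12$, $0<\delta\leq\frac12$ and $|\gamma|\leq1/\delta$. We claim that $\Gamma:=\sum_i\gamma_i(e_i-p)(e_i-p)^T$ satisfies
\begin{equation}\label{compare}
\tfrac16D(b)\preceq\Gamma\preceq4D(b).
\end{equation}
Let $h\in\rr^N$ and $\bar h:=\sum_ip_ih_i$, so that $h^T\Gamma h=\sum_i\gamma_i(h_i-\bar h)^2$. Let $c$ attain the minimum in \eqref{form} for $a=b$. The Cauchy--Schwarz inequality gives $(\bar h-c)^2\leq\delta\,h^TD(b)h$, whence
\[
h^T\Gamma h\leq2\sum_i\gamma_i(h_i-c)^2+2|\gamma|(\bar h-c)^2\leq4\,h^TD(b)h .
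\]
For the other inequality, it is enough to show that $D(b)\preceq6D(\gamma)$, since $D(\gamma)\preceq\Gamma$ by \eqref{form}. If $\rho_i\geq\delta/2$, then $b_i\leq2\gamma_i$. If this holds for all $i$, we are done by \eqref{form}. Otherwise let $j$ satisfy $\rho_j<\delta/2$. For $i\neq j$,
\[
\delta\leq\frac{\rho_i+\rho_j}2+\frac{1-p_i-p_j}2=\frac{\rho_i+\rho_j}2+\frac{q_i+q_j}4\leq\rho_i+\rho_j ,
\]
so $\rho_i\geq\delta/2$ and $b_i\leq2\gamma_i$. Moreover $\rho_j<\frac14$ forces $p_j>\frac13$, so that $\gamma_j=p_j/\delta\geq|\gamma|/3$. Using both expressions in \eqref{form}, we get
\[
h^TD(b)h\leq\sum_{i\neq j}b_i(h_i-h_j)^2\leq\frac6{|\gamma|}\sum_{i\neq j}\gamma_i\gamma_j(h_i-h_j)^2\leq6\,h^TD(\gamma)h ,
\]
where the sums are over $i$. This proves \eqref{compare}.

As $G=\sum_mJ^m\Gamma(J^T)^m$, we deduce that $\frac16G_0\preceq G\preceq4G_0$. In particular $G\neq0$, and by \eqref{G0}, $h^TGh\leq8\sum_i(G_0)_{ii}h_i^2\leq48\sum_iG_{ii}h_i^2$.
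\end{proof}

\begin{proof}[Proof of the proposition]
We argue by induction on $N$; for $N=1$ the hypotheses cannot hold. Encode $(s,p)$ by $u:=sp$, so that $s=|u|$. For fixed $N$ and $n$, let $\mathcal S$ be the set of all pairs $(x,u)$ satisfying the hypotheses. Summing \eqref{tight} over $i$ gives $s^2\leq N/2$, so $\mathcal S$ is compact. Call $(x,u)\in\mathcal S$ a \textit{boundary point} if $s=1$ or if some $p_i$ vanishes.

Let $\mathcal Q$ be the convex cone of the functions
\[
\Phi(x,u)=F(x)+x^TBx-u^TBu,
\]
where $F\in\mathcal C_N$ and $B$ is a symmetric matrix with zero diagonal. An $\Omega$-valued random vector $K$ satisfies the conclusion at $(x,u)$ if and only if
\begin{equation}\label{goal}
\ee\,\Phi(K,0)\leq\Phi(x,u)\qquad\text{for all }\Phi\in\mathcal Q .
\end{equation}
Indeed, affine functions $F$ and matrices $B$ may be taken with both signs. So \eqref{goal} says that $\ee K=x$, that $\ee[K_iK_j]=x_ix_j-u_iu_j$ for $i\neq j$, and that $\ee F(K)\leq F(x)$ on $\mathcal C_N$. The diagonal of $\Cov(K)$ is then given by \eqref{tight}.

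\smallskip
\textit{Step 1: the conclusion holds at boundary points.}
If $p_i=0$, then $x_i\in\{0,1\}$. We set $K_i:=x_i$ and apply the induction hypothesis to the other coordinates. This is legitimate because fixing the $i$-th variable at $x_i$ turns a function of $\mathcal C_N$ into a function of $\mathcal C_{N-1}$.

Suppose now that $s=1$ and that all $p_i$ are positive. By \eqref{tight}, the indices split into a set $U$ on which $x_i=p_i$ and a set $W$ on which $x_i=1-p_i$. Since $p(U)+p(W)=1$ and $p(U)-p(W)$ is an integer, $p(U)\in\{0,\frac12,1\}$.

Starting from $x$, and as long as two coordinates in $U$ have positive values $a,a'$, replace them by $(a+a',0)$ with probability $a/(a+a')$, and by $(0,a+a')$ otherwise. Do the same, independently, with the numbers $1-x_i$, $i\in W$. If $p(U)=\frac12$, two coordinates equal to $\frac12$ remain, and we replace them by $(1,0)$ or $(0,1)$ with equal probabilities. This is a martingale in the cube whose steps are parallel to vectors $e_i-e_j$, and which ends at some $K\in\Omega$. So $\ee K=x$, and $\ee F(K)\leq F(x)$ for $F\in\mathcal C_N$ by Jensen's inequality.

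At most one $K_i$ with $i\in U$ is nonzero, and at most one $1-K_j$ with $j\in W$ is nonzero. Hence $\Cov(K_i,K_j)=-p_ip_j$ if $i\neq j$ lie in the same set. If $i\in U$ and $j\in W$, then $p(U)=\frac12$ and $\ee[K_i(1-K_j)]=\frac12(2p_i)(2p_j)$, which again gives $\Cov(K_i,K_j)=-p_ip_j$.

\smallskip
\textit{Step 2: reduction to a minimum principle.}
It suffices to prove that
\begin{equation}\label{minprinciple}
\Phi(x,u)\geq\min_{k\in\Omega}\Phi(k,0)\qquad\text{for all }\Phi\in\mathcal Q,\ (x,u)\in\mathcal S .
\end{equation}
Indeed, fix $(x,u)$. The vectors $(\Phi(k,0)-\Phi(x,u))_{k\in\Omega}$, for $\Phi\in\mathcal Q$, form a convex cone in $\rr^\Omega$, which by \eqref{minprinciple} does not meet the open positive orthant. So some nonzero linear form is nonnegative on the orthant and nonpositive on this cone. Once normalized, it is a probability law on $\Omega$ satisfying \eqref{goal}.

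By Step 1, \eqref{minprinciple} holds at boundary points. Replacing $F$ by $F-\varepsilon x^Tx$ and letting $\varepsilon$ tend to $0$, we may assume in proving \eqref{minprinciple} that
\begin{equation}\label{strict}
\tr(G\,\nabla^2F)<0\quad\text{on the cube, for every nonzero sub-isotropic }G .
\end{equation}
It remains to show that such a $\Phi$ attains its minimum over $\mathcal S$ at a boundary point.

\smallskip
\textit{Step 3: there is no other minimum.}
Suppose that the minimum is attained at a point $(x,u)$ with $s>1$ and all $p_i>0$. By \eqref{tight}, $0<x_i<1$ and $p_i<\frac12$ for all $i$. So, near this point and inside the affine space $\mathcal A:=\{(x,u):\sum_ix_i=n\}$, the set $\mathcal S$ is defined by the $N$ equations $g_i=0$ alone, where
\begin{equation}\label{constraint}
g_i(x,u):=u_i\sum_{j\neq i}u_j-x_i(1-x_i)=(n-1)x_i-\sum_{j\neq i}(x_ix_j-u_iu_j)\qquad\text{on }\mathcal A .
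\end{equation}
Every direction of $\mathcal A$ can be written $(\xi,\zeta+tp)$ with $\xi,\zeta\in H=\{\xi:\sum_i\xi_i=0\}$ and $t\in\rr$. The derivative of $g_i$ in this direction is
\[
s(1-2p_i)\zeta_i+2sp_i(1-p_i)t-(1-2x_i)\xi_i=s(1-2p_i)\,(\zeta_i+tb_i-\tau_i\xi_i),
\]
where $b$ is as in the lemma and $\tau_i:=\frac{1-2x_i}{s(1-2p_i)}$. By \eqref{tight},
\[
s^2(1-2p_i)^2-(1-2x_i)^2=s^2-1>0,
\]
so $|\tau_i|<1$ and the lemma applies. The map $(\zeta,t)\mapsto\zeta+tb$ sends $H\times\rr$ onto $\rr^N$, so the differentials of the $g_i$ are linearly independent. Moreover, for every $\xi\in H$, the direction $(\xi,J\xi+tp)$ with $t=\sum_i\tau_i\xi_i/|b|$ is tangent to $\mathcal S$.

By the first and second order Lagrange conditions, there are real numbers $\lambda_i$ such that the function $L:=\Phi-\sum_i\lambda_ig_i$ on $\mathcal A$ has zero differential at $(x,u)$, and has a nonnegative Hessian on the tangent space of $\mathcal S$. By the last expression in \eqref{constraint}, up to a linear function of $x$,
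\[
L=F(x)+x^TB'x-u^TB'u ,
\]
where $B'$ is again symmetric with zero diagonal. The vanishing of the differential in $u$ means that $B'p=0$. The condition on the Hessian therefore gives
\[
\tfrac12\,\xi^T\nabla^2F(x)\,\xi+\xi^TB'\xi-(J\xi)^TB'(J\xi)\geq0\qquad\text{for all }\xi\in H .
\]
Apply this to the vectors $\xi_{m,i}\in H$ of the lemma, multiply by $\gamma_i$, and sum over $m$ and $i$. The terms containing $B'$ telescope, and we find
\[
\tfrac12\tr(G\,\nabla^2F(x))+\sum_i\gamma_i\,(e_i-p)^TB'(e_i-p)\geq0 .
\]
But $(e_i-p)^TB'(e_i-p)=B'_{ii}=0$, because $B'p=0$. This contradicts \eqref{strict}.
\end{proof}

We can now construct the optimal coupling.

\begin{proof}[Proof of the theorem: the optimal coupling]
We shall use twice that a centered random variable $Y$ with $|Y|\leq1$ satisfies
\begin{equation}\label{small}
\ee e^Y\leq1+\ee Y^2\leq\exp(\Var Y).
\end{equation}
If $\alpha=1$, every measurable function is almost everywhere constant and there is nothing to prove. If $\Delta=n$, independent points satisfy (a), and they satisfy (b) by \eqref{small}. By \eqref{range}, this covers the case $\alpha=0$.

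So assume that $0<\alpha<1$ and $\Delta<n$. A partition of $X$ into sets of positive measure has at most $1/\alpha$ pieces. Take one, $X_1,\dots,X_N$, with as many pieces as possible. Then $N\geq2$, the $X_i$ are atoms, and every measurable $f$ is almost everywhere equal to a constant $f_i$ on $X_i$. Put $p_i:=\mu(X_i)$.

It is enough to find a random vector $K$ of nonnegative integers such that
\begin{equation}\label{counts}
|K|=n,\qquad \ee K=np,\qquad \Cov(K)=\Delta D(p),
\end{equation}
and such that, whenever $\max_i|\theta_i|\leq\frac1{100}$,
\begin{equation}\label{countsexp}
\ee\exp\left(\theta^T(K-np)\right)\leq\exp\Big(100\,\Delta\sum_ip_i\theta_i^2\Big).
\end{equation}
Indeed, given $K$, form a list in which each label $i$ occurs $K_i$ times, and shuffle it uniformly into $(I_1,\dots,I_n)$. Given the labels, draw the points independently, $Z_j$ having law $\mu(\,\cdot\mid X_{I_j})$. The tuple $Z$ is exchangeable. It is a coupling since $\mathbb P(I_j=i)=\ee K_i/n=p_i$. Finally $\sum_jf(Z_j)=\sum_if_iK_i$ almost surely, so (a) and (b) follow from \eqref{counts} and \eqref{countsexp}.

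We distinguish two cases, according to the value of
\[
\Delta':=\max_i\frac{v(np_i)}{p_i(1-p_i)}\leq\Delta .
\]

\smallskip
\textit{First case: $\Delta'\geq1$.}
For $z\in[0,1]$, let $\psi(z)$ be the solution in $[0,\frac12]$ of $\Delta'\psi(1-\psi)=z(1-z)$. The function $\psi$ is continuous, vanishes at $0$ and $1$, and $\psi(z)/z\to1/\Delta'$ as $z\to0$. For an integer $M>n$ and an index $i$, consider $\sum_{l}\psi(z_l)$ as a function on the convex set $\{z\in[0,1]^M:|z|=np_i\}$. At the point $(1,\dots,1,\{np_i\},0,\dots,0)$ it equals $\psi(\{np_i\})$, which is at most $p_i$ by the definition of $\Delta'$. At the point with equal coordinates it equals $M\psi(np_i/M)$, which tends to $np_i/\Delta'>p_i$ as $M\to\infty$. So, for $M$ large, the intermediate value theorem provides numbers $z_{il}\in[0,1]$ such that
\[
\sum_{l=1}^Mz_{il}=np_i,\qquad\sum_{l=1}^M\psi(z_{il})=p_i\qquad\text{for all }i .
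\]

Apply the proposition in dimension $NM$ to the vector $(z_{il})$, the probability vector $(\psi(z_{il}))$ and $s=\sqrt{\Delta'}$. It gives a random vector $(K_{il})$, and we put $K_i:=\sum_lK_{il}$. Summing means and covariances over the blocks gives \eqref{counts} with $\Delta'$ in place of $\Delta$. The function \eqref{expo} with $\theta_{il}:=\theta_i$ gives
\[
\ee\exp\left(\theta^T(K-np)\right)\leq\exp\Big(100\sum_i\theta_i^2\sum_lz_{il}(1-z_{il})\Big)\leq\exp\Big(100\,\Delta'\sum_ip_i\theta_i^2\Big),
\]
because $z(1-z)\leq\Delta'\psi(z)$. The coupling built from $K$ has $\MSE(Z)\leq\Delta'/n^2$, so the lower bound forces $\Delta'=\Delta$. This settles the first case.

\smallskip
\textit{Second case: $\Delta'<1$.}
Write $np=k+y$, where $k$ has integer coordinates and $|y_i|\leq\frac12$. We have
\[
|y_i|(1-|y_i|)=v(np_i)\leq\Delta'p_i(1-p_i)<p_i(1-p_i).
\]
This implies first that $|y_i|<p_i$, and then that $|y_i|\leq\Delta'p_i$. Consequently $k_i=np_i-y_i\geq1$, and the integer $\sum_iy_i$ is zero. For every set of indices $A$, we then have $y(A)=-y(A^c)$, so
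\begin{equation}\label{near}
|y(A)|\leq\min(p(A),1-p(A)),\qquad v(np(A))=|y(A)|-y(A)^2 .
\end{equation}
In particular $\Delta\leq1$.

For $i\neq j$, put $c_{ij}:=\Delta p_ip_j-y_iy_j$. Since $|y_iy_j|\leq\Delta'^2p_ip_j\leq\Delta p_ip_j$, we have $0\leq c_{ij}\leq2p_ip_j$. By the definition of $\Delta$ and by \eqref{near}, for every $A$,
\[
\sum_{i\in A,\,j\notin A}c_{ij}=\Delta\,p(A)(1-p(A))+y(A)^2\geq v(np(A))+y(A)^2=|y(A)| .
\]
We use the following form of the max-flow min-cut theorem \cite{Gale}: if $c_{ij}=c_{ji}\geq0$, if $\sum_iy_i=0$, and if $y(A)\leq\sum_{i\in A,j\notin A}c_{ij}$ for all $A$, then there are numbers $\phi_{ij}=-\phi_{ji}$ such that $|\phi_{ij}|\leq c_{ij}$ and $\sum_{j\neq i}\phi_{ij}=y_i$ for all $i$. For each ordered pair $i\neq j$, let
\[
\mathbb P(K=k+e_i-e_j):=\tfrac12(c_{ij}+\phi_{ij}).
\]
These nonnegative numbers add up to $\sum_{i<j}c_{ij}\leq1$, and we let $K=k$ with the remaining probability. Then $K$ has nonnegative integer coordinates, $|K|=n$, and $\ee(K_i-k_i)=\sum_{j\neq i}\phi_{ij}=y_i$. For $i\neq j$,
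\[
\Cov(K_i,K_j)=-c_{ij}-y_iy_j=-\Delta p_ip_j .
\]
The rows of $\Cov(K)$ and of $\Delta D(p)$ sum to zero, so their diagonals agree too, and \eqref{counts} holds. Finally $\sum_i|K_i-np_i|\leq3$, so \eqref{countsexp} follows from \eqref{small}.
\end{proof}

The corollary is now a matter of evaluating $\Delta$.

\begin{proof}[Proof of the corollary]
(i) The inequality follows from the theorem and \eqref{range}. For $n=1$ it is an equality, by \eqref{range} again. Assume that $n\geq2$ and $n\alpha\leq\frac34$. The function $w(x):=\frac{1-x}{n-x}$ is decreasing on $[0,1]$, and the announced value of $V_n(\mu)$ is
\[
w(n\alpha)\geq w(\tfrac34)=\frac1{4n-3}.
\]
Let $0<\mu(A)<1$ and $x:=n\mu(A)$. We must show that $\frac{v(x)}{x(n-x)}\leq w(n\alpha)$. Passing to the complement if necessary, we may assume that $n\alpha\leq x\leq n/2$. If $x\leq1$, the left-hand side is $w(x)\leq w(n\alpha)$. If $x>1$, then $n\geq3$, and it suffices to check that $(4n-3)v(x)\leq x(n-x)$. For $\frac32\leq x\leq\frac n2$, this follows from $v\leq\frac14$ and $x(n-x)\geq\frac32(n-\frac32)\geq n-\frac34$. For $1<x<\frac32$, we have $v(x)=(x-1)(2-x)$ and
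\[
x(n-x)-(4n-3)v(x)=(n-3)(x-4v(x))+2(2x-3)^2\geq0 .
\]

To see that $\frac34$ cannot be increased, take $n=3$ and three atoms of masses $\alpha,\alpha,1-2\alpha$, with $\frac14<\alpha<\frac13$. The union of the first two atoms gives
\[
\Delta\geq\frac{(6\alpha-1)(1-3\alpha)}{\alpha(1-2\alpha)}>\frac{3(1-3\alpha)}{1-\alpha},
\]
since $(6\alpha-1)(1-\alpha)-3\alpha(1-2\alpha)=4\alpha-1>0$.

(ii) Independent points are optimal exactly when $\Delta=n$, and this holds if $\alpha=0$. If $\alpha>0$, then $\mu(A)$ takes finitely many values $t\in(0,1)$. For $n\geq2$, a binomial variable with parameters $n$ and $t$ takes at least three values, so the inequality in \eqref{yamada} is strict for it: $v(nt)<nt(1-t)$. Hence $\Delta<n$.

(iii) A set of measure $\frac1N$ gives $\Delta\geq\frac{r(N-r)}{N-1}$. Suppose that the pieces are atoms. If $r=0$, then $n\mu(A)$ is always an integer and $\Delta=0$. If $r\neq0$, then $\Delta'=\frac{r(N-r)}{N-1}\geq1$, and $\Delta=\Delta'$ by the first assertion of the complement below.
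\end{proof}

We end by locating the sets at which the supremum defining $\Delta$ is attained.

\begin{compl}[Computation of $\Delta_n(\mu)$]
Let $X$ consist of $N\geq2$ atoms, of masses $p_1,\dots,p_N$, and let $\Delta':=\max_i\frac{v(np_i)}{p_i(1-p_i)}$. If $\Delta'\geq1$, then $\Delta=\Delta'$. If $\Delta'<1$, let $y_i$ be $np_i$ minus the nearest integer, and number the atoms so that $y_i/p_i$ is non-increasing. Then the supremum is attained at the union of the first $m$ atoms, for some $1\leq m<N$.
\end{compl}

\begin{proof}
If $n=1$, then $\Delta=\Delta'=1$. If $n\geq2$, then $\Delta<n$ by part (ii) of the corollary, and the first assertion was obtained in the first case of the construction.

Suppose that $\Delta'<1$. Let $A_m:=\{1,\dots,m\}$, and let $\beta\leq\Delta\leq1$ be the largest of the ratios given by $A_1,\dots,A_{N-1}$. The function
\[
\chi(t):=\tfrac12\left(1-\sqrt{1-\beta+\beta(1-2t)^2}\right)
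\]
is concave on $[0,1]$ and symmetric about $\frac12$, and $\chi(t)$ is the solution in $[0,\frac12]$ of $\chi(1-\chi)=\beta t(1-t)$. By \eqref{near}, $y(A_m)\leq\chi(p(A_m))$ for $0\leq m\leq N$. Because the ratios $y_i/p_i$ are non-increasing, every point $(p(A),y(A))$ lies on or below the polygonal line through the points $(p(A_m),y(A_m))$. By concavity, $y(A)\leq\chi(p(A))$. Applying this to $A^c$ as well, we get $|y(A)|\leq\chi(p(A))$, that is, $v(np(A))\leq\beta\,p(A)(1-p(A))$. Hence $\Delta=\beta$.
\end{proof}

\end{document}
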